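# THE EXACT SAMPLE COMPLEXITY OF BEST ARM IDENTIFICATION WITH CORRELATED SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In best arm identification (BAI) with correlated sampling, the $l$-th samples of all arms share a random seed. For Gaussian arms with known common variance and correlation $\rho$, the best-known sample complexity is $\mathcal T^*\log(1/\delta)$, which was claimed to be optimal. We show that it is not, and we determine the optimal constant $\mathcal C^*$. It is strictly smaller than $\mathcal T^*$ whenever two suboptimal arms have different means, and the supremum of $\mathcal T^*/\mathcal C^*$ is $1+\rho$. For an arbitrary positive definite covariance matrix, known or unknown, we prove that the optimal expected number of samples is $\mathcal C^*\log(1/\delta)+O(\sqrt{\log(1/\delta)})$, and we give an algorithm that attains it. For known covariance and a unique optimal sampling ratio, we also find the exact coefficient of the square-root term, which can have either sign.

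## 1 INTRODUCTION

Fixed-confidence BAI asks for the arm with the largest mean, with error probability at most $\delta$ and as few samples as possible. For independent arms, Garivier & Kaufmann (2016) showed that the asymptotic cost is $\mathcal H^*\log(1/\delta)$. In simulation, arms can be made dependent by running them on common random numbers. The paper *Best Arm Identification with Correlated Sampling*, cited below as [CS], studies this setting for equicorrelated Gaussian arms. Its Theorem 3 states that the algorithm CORSA achieves a constant $\mathcal T^*<\mathcal H^*$, and its Theorem 1 states that no algorithm does better. That constant, however, compares each pair of arms using the data of those two arms only. Can the other arms help?

We show that they can. Suppose that three queueing systems are simulated on the same sequence of arrival streams, and that the third is dropped early. The first two both reveal whether the early streams were unusually congested. Both therefore help to correct the estimate of the third, and together they do so better than either alone.

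Our contributions are as follows.

- We determine the optimal constant $\mathcal C^*$ for every covariance matrix and every set of matrices known to contain it (Theorems 1 and 3). This covers heterogeneous correlations, listed as future work in [CS], and completely unknown covariance.
- In the model of [CS], one convex program gives $\mathcal C^*$ (Theorem 2). For all $K\ge3$ and $\rho\in(0,1)$, we have $\mathcal C^*<\mathcal T^*$ at almost every mean vector (Corollary 1). This improves Theorem 3 of [CS] and disproves its Theorem 1.
- For known covariance and a unique optimal ratio, we find the exact second-order term (Theorem 4). It shows that the remainders in both our bounds have the best possible order.

Three lines of earlier work are relevant.

**Best Arm Identification.** The standard lower bound rests on the transportation lemma of Kaufmann et al. (2016). Jourdan et al. (2023) treat unknown variances. Degenne & Serré (2026) obtain exact rates in very general models, with all observations independent. Degenne & Koolen (2019) show that tracking can fail when the set of optimal ratios is not convex, and such sets also arise here.

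**BAI with Dependent Observations.** Saad et al. (2023) let the agent query any subset of a fresh reward vector. They adapt to an unknown covariance, with unspecified numerical constants, and observe that a suboptimal arm can help to eliminate another. Ma et al. (2026) pair each reward with a proxy of known mean. Neither work gives the optimal constant for the protocol of [CS].

**Correlated Sampling.** Fu et al. (2007) study budget allocation under correlation, and Nelson & Staum (2006) use control variates for selection. Common seeds produce monotone missing data, whose Gaussian likelihood was analyzed by Anderson (1957). Görder & Kolonko (2014) use this likelihood in a Bayesian selection procedure that they evaluate empirically. Related nested estimators appear in multifidelity Monte Carlo (Peherstorfer et al., 2016). The estimator and variance formula of Lemma 1 are thus classical. Our contribution is the optimal sequential complexity and its consequences.

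## 2 PROBLEM FORMULATION AND SAMPLE COMPLEXITY

Let $\mathcal K=\{1,\dots,K\}$ and $\mathcal K'=\mathcal K\setminus\{1\}$, with $K\ge2$. Let $\mathcal G$ be the set of pairs $\theta=(\mu,\Sigma)$ with $\mu\in\mathbb R^K$ and $\Sigma$ positive definite. Under $\mathbb P_\theta$, the *replications* $Y^{(1)},Y^{(2)},\dots$ are independent $\mathcal N(\mu,\Sigma)$ vectors. The $l$-th pull of arm $a$ reveals $Y^{(l)}_a$.

The agent knows a set $\mathcal M$ of positive definite matrices that contains $\Sigma$. The covariance is *known* if $\mathcal M=\{\Sigma\}$. The model of [CS], which we call the *equicorrelated model*, has known $\Sigma=\sigma^2((1-\rho)I+\rho\mathbf 1\mathbf 1^\top)$ with $0<\rho<1$.

An *instance* is a pair with $\Sigma\in\mathcal M$ and a unique best arm. In the analysis we label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$, and we put $\Delta_a=\mu_1-\mu_a$.

**Learning Problem.** An algorithm has a possibly randomized sampling rule, a stopping time $\tau$ that counts pulls, and a decision $\hat a_\tau$. We write $\mathcal F_t$ for its history and $N(t)$ for the vector of pull counts after $t$ pulls. The algorithm is *valid* if, on every instance, it stops with a wrong answer with probability at most $\delta$. Throughout, $L=\log(1/\delta)$, $\Omega$ is the probability simplex on $\mathcal K$, $|n|=\sum_an_a$, and $n_{\min}=\min_an_a$.

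**Best-Known Sample Complexity.** The constant in Equations (5) and (8) of [CS] can be written as

$$\mathcal T^*=\min_{\omega\in\Omega}\max_{a\in\mathcal K'}\frac{2\sigma^2(1-\rho)}{\Delta_a^2}\left(\frac1{\omega_1}+\frac1{\omega_a}+\rho\left|\frac1{\omega_1}-\frac1{\omega_a}\right|\right).\tag{1}$$

Setting $\rho=0$ gives the constant $\mathcal H^*$ for independent arms.

## 3 IMPROVED SAMPLE COMPLEXITY

This section defines the optimal constant and states the lower bound. It then computes the constant for known covariance and solves the three-armed case. Proofs are in the appendix.

### 3.1 IMPROVED SAMPLE COMPLEXITY THROUGH THE JOINT LIKELIHOOD

For $S\subseteq\mathcal K$, let $\mathrm{KL}_S(\theta,\theta')$ be the Kullback–Leibler divergence between the marginals on $S$, with $\mathrm{KL}_\emptyset=0$ and $\mathrm{KL}=\mathrm{KL}_{\mathcal K}$. For $n\in\mathbb R_+^K$, put $S_n(y)=\{a:n_a\ge y\}$. When the pull counts are $n$, replication $l$ has been observed exactly on $S_n(l)$. Let

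$$\mathrm{Alt}(a)=\{(\lambda,\Gamma):\Gamma\in\mathcal M,\ \lambda_b\ge\lambda_a\text{ for some }b\ne a\}.$$

For $\theta,\theta'\in\mathcal G$, define

$$D_n(\theta,\theta')=\int_0^\infty\mathrm{KL}_{S_n(y)}(\theta,\theta')\,dy,\qquad G_a(n,\theta)=\inf_{\theta'\in\mathrm{Alt}(a)}D_n(\theta,\theta').\tag{2}$$

We write $G=G_1$. The optimal constant of an instance $\theta$ is given by

$$\mathcal C^*(\theta)^{-1}=\max_{\omega\in\Omega}G(\omega,\theta).\tag{3}$$

A maximizer is called an *optimal sampling ratio*. Lemma 2 shows that one exists and that $0<\mathcal C^*<\infty$.

**Theorem 1.** *For every set $\mathcal M$ and instance $\theta$, there is $c<\infty$ such that, for all $\delta\le1/e$, every valid algorithm satisfies*

$$\mathbb E_\theta[\tau]\ge\mathcal C^*(\theta)\log(1/\delta)-c\sqrt{\log(1/\delta)}.\tag{4}$$

**Technical Novelty.** The transportation lemma controls the expected information $\mathbb E[D_{N(\tau)}]$. Here $D_n$ need not be concave in $n$, so an average over sample paths can be more informative than any single allocation. We therefore choose a separate alternative for each possible terminal count vector. We apply the likelihood-ratio argument of Lai & Robbins (1985) to each one and take a union bound, which costs only $O(\log L)$.

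**Comparison to Existing Result.** Equation (29) of [CS] replaces the joint divergence by its marginal on arms $1$ and $a$. This step can lose information, so it is not an equality. Suppose that $n_1\ge n_b>n_a$. Arm $b$ then appears both in replications that contain arm $a$ and in replications that do not. In general, no single alternative mean for $b$ makes it uninformative in both groups.

### 3.2 OPTIMAL SAMPLING RATIO

Suppose that $\Sigma$ is known. Let $J_S$ be the inverse of the principal submatrix $\Sigma_S$, padded with zeros. Let $e_{ab}=e_a-e_b$ be the difference of two coordinate vectors. For $n_{\min}>0$, set

$$J(n)=\int_0^\infty J_{S_n(y)}\,dy,\qquad V_{ab}(n)=e_{ab}^\top J(n)^{-1}e_{ab}.\tag{5}$$

For integer $n$, the maximum likelihood estimate of $\mu$ is $\hat\mu(n)=J(n)^{-1}\sum_lJ_{S_n(l)}Y^{(l)}$. When $\Sigma$ is known, we omit it from the arguments of $G_a$ and $\mathcal C^*$.

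**Lemma 1.** *For known $\Sigma$, we have $G_a(n,\lambda)=\min_{b\ne a}(\lambda_a-\lambda_b)_+^2/(2V_{ab}(n))$, and*

$$\mathcal C^*=\min\{|n|:\ n_{\min}>0,\ V_{1a}(n)\le\Delta_a^2/2\text{ for all }a\in\mathcal K'\}.\tag{6}$$

*If $n_{\pi_1}\ge\dots\ge n_{\pi_K}$ and $v_k=\mathrm{Var}\big(\mathbb E[Y_a-Y_b\mid Y_{\pi_1},\dots,Y_{\pi_k}]\big)$, with $v_0=0$, then*

$$V_{ab}(n)=\sum_{k=1}^K\frac{v_k-v_{k-1}}{n_{\pi_k}}.\tag{7}$$

For each ordering of the arms, (6) is a convex program in the variables $u_a=1/n_a$. In the equicorrelated model, one ordering suffices. Put

$$s^2=\sigma^2(1-\rho),\qquad w_a=\frac{\Delta_a^2}{2s^2},\qquad p_k=\frac{\rho}{1+(k-1)\rho}.$$

For $q\in[0,1]^{K-1}$, define

$$\mathcal P(q)=\min_{0<u_1\le\dots\le u_K}\left\{\sum_{a\in\mathcal K}\frac1{u_a}:\ u_1+u_a+\sum_{k=1}^{a-1}q_k(u_{k+1}-u_k)\le w_a\ \text{ for all }a\in\mathcal K'\right\}.\tag{8}$$

This is a strictly convex program with linear constraints.

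**Theorem 2.** *In the equicorrelated model,*

$$\mathcal C^*=\mathcal P(p_1,\dots,p_{K-1}),\qquad\mathcal T^*=\mathcal P(\rho,\dots,\rho),\qquad(1-\rho)\mathcal H^*=\mathcal P(0,\dots,0).$$

*If $u$ solves the first program, then $\omega_a=1/(\mathcal C^*u_a)$ is an optimal sampling ratio.*

The weight $p_k$ measures the common noise that remains after $k$ arms of a replication are observed. The constant $\mathcal T^*$ uses $p_1=\rho$ however many arms are observed.

**Corollary 1.** *In the equicorrelated model:*

1. *$\mathcal T^*/(1+\rho)\le(1-\rho)\mathcal H^*\le\mathcal C^*\le\mathcal T^*$.*
2. *If $\mu_2>\mu_K$, then $\mathcal C^*<\mathcal T^*$.*
3. *With $\nu=\sum_{a\in\mathcal K'}\Delta_2^2/\Delta_a^2$, we have $\mathcal C^*\le(1+9\nu^{-1/3})\,\mathcal T^*/(1+\rho)$.*

Thus $\mathcal T^*/\mathcal C^*\to1+\rho$ as the effective number of competing arms $\nu$ grows. With many competitors and strong correlation, almost half of the samples are saved.

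For small gaps, knowledge of the covariance is not needed.

**Corollary 2.** *Fix any $\mathcal M$ and any instance $(\mu,\Sigma)$. As $h\downarrow0$, the ratio of $\mathcal C^*(h\mu,\Sigma)$ under $\mathcal M$ to its value for known $\Sigma$ tends to $1$.*

Both $\mathcal T^*$ and the known-covariance constant scale as $h^{-2}$. So if $\mu_2>\mu_K$ and $h$ is small, the optimal constant with *no* knowledge of $\Sigma$ is still below $\mathcal T^*$.

With heterogeneous correlations, the gain over pairwise comparison is unbounded, as a variant of an example of Saad et al. (2023) shows. Let $Y_1,Y_2$ be independent with unit variances and $\Delta_2=1$. For $a\ge3$, let $Y_a=Y_2-1+\varepsilon_a/\sqrt K$, with independent standard normal $\varepsilon_a$. By (7), the allocation $n_1=n_2=4$, $n_a=1/K$ is feasible in (6), so $\mathcal C^*\le9$. Comparing arms $1$ and $a$ from their own data requires $n_a\ge1/2$, which costs at least $(K-2)/2$ in total.

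### 3.3 THREE-ARMED CASE

Three arms are the fewest for which the two constants differ.

**Proposition 1.** *In the equicorrelated model with $K=3$ and $\rho\ge1/3$,*

$$\mathcal C^*=\frac{8s^2}{\Delta_2^2}+\frac{4s^2(1+2\rho)}{2(1+\rho)\Delta_3^2-\Delta_2^2},\qquad\mathcal T^*=\frac{8s^2}{\Delta_2^2}+\frac{4s^2(1+\rho)}{2\Delta_3^2-(1-\rho)\Delta_2^2}.\tag{9}$$

*If $\Delta_2=\Delta_3$, the uniform ratio is the only optimal sampling ratio.*

For example, $\sigma=1$, $\rho=1/2$ and $\mu=(2,1,0)$ give $\mathcal C^*=48/11<22/5=\mathcal T^*$.

## 4 OPTIMAL ALGORITHM

We now attain $\mathcal C^*$ with an algorithm that we call JOLS (**JO**int-**L**ikelihood **S**ampling).

### 4.1 JOLS ALGORITHM FRAMEWORK

The set of optimal ratios need not be convex (Section 5). JOLS therefore commits to one ratio after a pilot stage, as in the two-stage designs of Kiefer & Sacks (1963).

**Sampling Rule.** Define

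$$B(\theta)=\tfrac12\Big(\max_a\mu_a-\min_a\mu_a\Big)^2\max_b(\Sigma^{-1})_{bb}.\tag{10}$$

By Lemma 2, any allocation with $G(n,\theta)\ge L$ gives each arm at least $L/B(\theta)$ samples. A pilot of about $L/(2B(\theta))$ complete replications thus wastes nothing, and it estimates $\theta$ to order $L^{-1/2}$.

Let $\hat\theta_j$ consist of the empirical mean and covariance (with divisor $j$) of the first $j$ replications. When $\Sigma$ is known, it replaces the empirical covariance. Almost surely, $\hat\theta_j\in\mathcal G$ for all $j\ge K+1$.

**Stopping and Decision Rule.** Let $\ell_n(\theta)$ be the log-density of $\{Y_a^{(l)}:l\le n_a\}$. For known $\Sigma$, let $\Pi$ be the prior $\mathcal N(0,\Sigma)$ on the mean. Otherwise, let $\Pi$ be any probability with a continuous positive density on $\mathcal G$. We use the mixture likelihood ratio (Robbins, 1970; see also Wasserman et al., 2020)

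$$Z_a(n)=\log\int e^{\ell_n(\vartheta)}\,\Pi(d\vartheta)-\sup_{\theta'\in\mathrm{Alt}(a)}\ell_n(\theta').\tag{11}$$

For known $\Sigma$, Appendix A.3 gives the closed form

$$Z_a(n)=G_a(n,\hat\mu(n))-\frac12\sum_b\log(1+n_b)-\frac12\hat\mu(n)^\top\big(\Sigma+J(n)^{-1}\big)^{-1}\hat\mu(n).\tag{12}$$

---

**Algorithm 1:** JOLS

**Input:** $\delta\in(0,1)$ and $\mathcal M$. Set $m_0=\max\{K+1,\lceil\sqrt L\rceil\}$ and $r_0=\max\{K+1,\lceil L^2\rceil\}$.

1. **Pilot.** Sample complete replications up to the first $m\ge m_0$ such that $mB(\hat\theta_m)\ge L/2$ or $m=r_0$.
2. **Plan.** Let $\hat a$ be a best arm of $\hat\theta_m$. Choose (measurably) $\hat\omega\in\Omega$ that maximizes $G_{\hat a}(\cdot,\hat\theta_m)$ to within $1/L$.
3. **For** $r=1,2,\dots$:
   - If $r\le r_0$, pull each arm $a$ until $N_a\ge r\hat\omega_a$. Otherwise, pull each arm until $N_a\ge r$.
   - If $Z_a(N)\ge L$ for some $a$, stop and **output** $a$.

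---

In the equicorrelated model, Step 2 amounts to solving (8) once.

**Theorem 3.** *For every set $\mathcal M$ and every $\delta\in(0,1)$, JOLS is valid and stops almost surely. For every instance $\theta$, there is $c<\infty$ such that, for all $\delta\le1/e$,*

$$\mathbb E_\theta[\tau]\le\mathcal C^*(\theta)\log(1/\delta)+c\sqrt{\log(1/\delta)}.\tag{13}$$

*Moreover, $\limsup_{\delta\to0}\tau/\log(1/\delta)\le\mathcal C^*(\theta)$ almost surely.*

### 4.2 THE SECOND-ORDER TERM

For known $\Sigma$ and $\epsilon\in(0,1/8]$, let JOLS$_\epsilon$ be JOLS with the following step inserted after Step 2.

> **Replan.** Let $g_0=G_{\hat a}(\hat\omega,\hat\theta_m)$. If $g_0>0$, pull each arm $a$ until $N_a\ge\min\{r_0,(1-\epsilon)L\hat\omega_a/g_0\}$. Then repeat Step 2 with $\hat\mu(N)$ in place of $\hat\theta_m$.

**Theorem 4.** *Suppose that $\Sigma$ is known and that the optimal ratio $\omega^*$ at $\mu$ is unique. Then the directional derivative $d(v)=\lim_{h\downarrow0}(\mathcal C^*(\mu+hv)-\mathcal C^*(\mu))/h$ exists for every $v$. Let $\kappa=\mathbb E[d(\xi)]$, where $\xi\sim\mathcal N(0,J(\mathcal C^*\omega^*)^{-1})$. As $\delta\to0$,*

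$$\inf_{\text{valid algorithms}}\mathbb E_\mu[\tau]=\mathcal C^*L+\kappa\sqrt L+o(\sqrt L).\tag{14}$$

*JOLS$_\epsilon$ is valid and attains the coefficient $\kappa$ up to $O(\sqrt\epsilon)$. In the equicorrelated model with $K=3$, $\Delta_2=\Delta_3$ and $\rho\ge1/3$,*

$$\kappa=\frac{2\rho-1}{3\sqrt\pi\,(1+2\rho)}\,\mathcal C^*.\tag{15}$$

Positive square-root terms are familiar in sequential testing (Dragalin et al., 2000; Liu & Song, 2026). Here the sign changes at $\rho=1/2$, so the order of the remainder cannot be reduced in either (4) or (13).

The negative case also explains the form of Theorem 1. Since $\mathrm{kl}(\delta,1-\delta)=L-o(1)$, the inequality $\mathbb E[\tau]\ge\mathcal C^*\,\mathrm{kl}(\delta,1-\delta)$ fails when $\kappa<0$. A bound of this classical form therefore cannot give the optimal constant in general.

## 5 NUMERICAL EXAMPLE

Take the equicorrelated model with $\sigma=1$ and all gaps equal to $1$. Restrict (8) to $u_1=\dots=u_k$ and $u_{k+1}=\dots=u_K$. If $(1-p_k)/k\ge(1+p_k)/(K-k)$, optimizing these two values gives

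$$\mathcal C^*\le2(1-\rho)\left(\sqrt{k(1-p_k)}+\sqrt{(K-k)(1+p_k)}\right)^2.$$

In each row below, the same expression with $k=1$ equals $\mathcal T^*$. The entries are evaluations of these formulas, not simulation results.

| $K$ | $\rho$ | $\mathcal H^*$ | $\mathcal T^*$ | Upper bound on $\mathcal C^*$ |
|---|---|---|---|---|
| 101 | 0.5 | 242 | 167.8 | 158.0 ($k=3$) |
| 101 | 0.9 | 242 | 39.8 | 32.4 ($k=4$) |
| 10001 | 0.9 | 20402 | 3817.5 | 2277.5 ($k=21$) |

The constraints for $\mathcal C^*$ and $\mathcal T^*$ agree when $u_2=\dots=u_K$. Since $\mathcal C^*<\mathcal T^*$ here, the solution of (8) must treat identical arms differently: it oversamples some of them as control variates. Every permutation of its suboptimal arms is again optimal, but the average of these allocations is not.

## 6 CONCLUSION

We determined the optimal sample complexity of Gaussian BAI with correlated sampling, for known or unknown covariance. In the equicorrelated model with at least three arms, it is smaller than the previous constant on almost every instance, by a factor of up to $1+\rho$. Our remainder constants depend on the instance, and we give an efficient planning step only in the equicorrelated model. Efficient planning for general covariance and non-Gaussian rewards are left for future work.

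# A APPENDIX

Fix an instance $\theta$, and write $B=B(\theta)$ and $\mathcal C^*=\mathcal C^*(\theta)$. Probabilities are under $\theta$ unless indicated. The letter $c$ denotes a positive finite constant that may change between occurrences and depends only on $\theta$, $\mathcal M$ and $\Pi$. Put

$$T=\lceil2\mathcal C^*L\rceil,\qquad x_T=\log K+(K+1)\log(T+1).$$

## A.1 SUPPORTING LEMMAS

**Lemma 2.** *The function $G(\cdot,\theta)$ is nondecreasing, positively homogeneous and upper semicontinuous. Moreover, $\gamma:=\inf_{\theta'\in\mathrm{Alt}(1)}\mathrm{KL}(\theta,\theta')>0$. For each arm $b$, some $\theta^b\in\mathrm{Alt}(1)$ has $\mathrm{KL}(\theta,\theta^b)\le B$ and $D_n(\theta,\theta^b)\le Bn_b$ for all $n$. Consequently,*

$$\gamma\,n_{\min}\le G(n,\theta)\le B\,n_{\min}.$$

*Proof.* By data processing, $\mathrm{KL}_S$ is nondecreasing in $S$. Thus $D_n$ is nondecreasing, homogeneous and continuous in $n$, and

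$$n_{\min}\mathrm{KL}\le D_n\le(\max_an_a)\,\mathrm{KL}.$$

Taking the infimum gives the first assertion.

Let $q=\min_{a\in\mathcal K'}\mathbb P(Y_1>Y_a)>1/2$. Under any alternative, one of these events has probability at most $1/2$. Pinsker's inequality gives $\gamma\ge2(q-1/2)^2$.

To obtain $\theta^b$, keep $\Sigma$ and shift $\mu_b$ by $\Delta_K$, downward if $b=1$ and upward otherwise. Then $\mathrm{KL}_S=0$ if $b\notin S$, and $\mathrm{KL}_S\le\frac12\Delta_K^2(\Sigma^{-1})_{bb}\le B$ for every $S$. $\square$

Let $\phi(Y)$ be the vector of all monomials of degree one and two in $Y$, centered under $\theta$. Put $W_r=\max_{j\le r}\|\sum_{l\le j}\phi(Y^{(l)})\|$. The Doob and Marcinkiewicz–Zygmund inequalities give

$$\mathbb E[W_r^q]\le c_q\,r^{q/2}\qquad(q\ge2,\ r\ge1).\tag{16}$$

**Lemma 3.** *(a) For every $\theta'\in\mathcal G$ and every integer vector $n$ with $\max_an_a\le r$,*

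$$|\ell_n(\theta)-\ell_n(\theta')-D_n(\theta,\theta')|\le c\,W_r\,(1+\mathrm{KL}(\theta,\theta')).$$

*(b) For all $\vartheta$ in a neighborhood of $\theta$ and all $\omega\in\Omega$, we have $|G(\omega,\vartheta)-G(\omega,\theta)|\le c\|\vartheta-\theta\|$.*

*Proof.* Let $h$ be the log-likelihood ratio of the $S$-marginals of $\theta$ and $\theta'$. It is a quadratic polynomial, so $h=\mathrm{KL}_S(\theta,\theta')+\langle\beta,\phi\rangle$ for some vector $\beta$. Its negative part satisfies $\mathbb E[h_-]\le\mathbb E[e^{-h}]=1$. Hence $\mathbb E|\langle\beta,\phi\rangle|\le2\,\mathrm{KL}_S(\theta,\theta')+2$. The map $\beta\mapsto\mathbb E|\langle\beta,\phi\rangle|$ is a norm on a finite-dimensional space, so

$$\|\beta\|\le c\,(1+\mathrm{KL}_S(\theta,\theta')).$$

For (a), split the observed replications into at most $K$ intervals on which $S_n(l)$ is constant. Each interval contributes an error of at most $2\|\beta\|W_r$.

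For (b), use the identity

$$\mathrm{KL}_S(\vartheta,\theta')=\mathrm{KL}_S(\vartheta,\theta)+\mathrm{KL}_S(\theta,\theta')+\langle\beta,\mathbb E_\vartheta\phi\rangle.$$

Near $\theta$, both $\mathrm{KL}_S(\vartheta,\theta)$ and $\|\mathbb E_\vartheta\phi\|$ are at most $c\|\vartheta-\theta\|$. Integrating over $y\in(0,1]$ gives

$$|D_\omega(\vartheta,\theta')-D_\omega(\theta,\theta')|\le\eta\,(1+D_\omega(\theta,\theta')),\qquad\eta=c\|\vartheta-\theta\|.$$

For $\eta\le1$, taking infima over $\theta'$ yields $|G(\omega,\vartheta)-G(\omega,\theta)|\le\eta(1+B)$. $\square$

For $E\in\mathcal F_t$, the event $E\cap\{N(t)=n\}$ depends only on the algorithm's internal randomness and on $\{Y_a^{(l)}:l\le n_a\}$. Therefore

$$\mathbb P_{\theta'}(E,\,N(t)=n)=\mathbb E\big[\mathbb I(E,\,N(t)=n)\,e^{\ell_n(\theta')-\ell_n(\theta)}\big].\tag{17}$$

**Lemma 4.** *For each integer vector $n$ with $|n|\le T$, fix a set $\mathcal A_n\subset\mathrm{Alt}(1)$ of at most $K$ points. For every valid algorithm, there is an event $F$ with $\mathbb P(F)\le\delta+1/(T+1)$ such that, on $F^c\cap\{\tau\le T\}$,*

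$$\ell_{N(\tau)}(\theta)-\ell_{N(\tau)}(\theta')>L-x_T\quad\text{for all }\theta'\in\mathcal A_{N(\tau)}.$$

*Proof.* Each $\theta'\in\mathrm{Alt}(1)$ is a limit of instances whose best arm is not $1$. The law of $T$ replications is continuous in total variation, so validity gives $\mathbb P_{\theta'}(\tau\le T,\hat a_\tau=1)\le\delta$. By (17), for $\theta'\in\mathcal A_n$,

$$\mathbb P\big(\tau=|n|,\ N(\tau)=n,\ \hat a_\tau=1,\ \ell_n(\theta)-\ell_n(\theta')\le L-x_T\big)\le e^{L-x_T}\delta=e^{-x_T}.$$

There are at most $K(T+1)^K$ such events. Let $F$ be their union together with $\{\tau<\infty,\hat a_\tau\ne1\}$. $\square$

## A.2 PROOF OF THEOREM 1

For each integer vector $n$, we choose $\theta_n\in\mathrm{Alt}(1)$ with

$$D_n(\theta,\theta_n)\le G(n,\theta)+1,\qquad\mathrm{KL}(\theta,\theta_n)\le B+1.$$

If some $n_b=0$, take $\theta^b$ from Lemma 2. Otherwise, any point satisfying the first inequality satisfies the second, because $n_{\min}\mathrm{KL}\le D_n\le Bn_{\min}+1$.

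Apply Lemma 4 with sets $\mathcal A_n$ that contain $\theta_n$. By Lemma 3(a), on $F^c\cap\{\tau\le T\}$,

$$G(N(\tau),\theta)\ge L-x_T-1-cW_T.\tag{18}$$

Homogeneity gives $G(n,\theta)\le|n|/\mathcal C^*$. Since $T\ge\mathcal C^*L$, every sample path satisfies

$$\tau\ge\mathcal C^*\big(L-x_T-1-cW_T-L\,\mathbb I(F)\big).\tag{19}$$

For $L\ge1$, we have $L\,\mathbb P(F)\le c$, and (16) gives $x_T+\mathbb E[W_T]\le c\sqrt L$. Taking expectations proves (4). $\square$

## A.3 PROOF OF LEMMA 1 AND EQUATION (12)

For known $\Sigma$, we have $D_n(\lambda,\lambda')=\frac12(\lambda-\lambda')^\top J(n)(\lambda-\lambda')$. By Cauchy–Schwarz, its minimum over $\{\lambda'_b\ge\lambda'_a\}$ is $(\lambda_a-\lambda_b)_+^2/(2V_{ab}(n))$. This gives the formula for $G_a$. Homogeneity gives $\mathcal C^*=\min\{|n|:G(n,\mu)\ge1\}$, which is (6).

List the arms in the order $\pi$, and write $\Sigma=AA^\top$ with $A$ lower triangular. Then $J_{\{\pi_1,\dots,\pi_k\}}=A^{-\top}P_kA^{-1}$, where $P_k$ projects onto the first $k$ coordinates. Hence

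$$J(n)=A^{-\top}\mathrm{diag}(n_{\pi_1},\dots,n_{\pi_K})A^{-1},\qquad V_{ab}(n)=\sum_k\frac{(A^\top e_{ab})_k^2}{n_{\pi_k}}.$$

Write $Y=\mu+A\varepsilon$ with $\varepsilon$ standard normal. Conditioning on the first $k$ coordinates of $Y$ is the same as conditioning on $\varepsilon_1,\dots,\varepsilon_k$. So $v_k=\sum_{j\le k}(A^\top e_{ab})_j^2$, which proves (7).

Completing the square gives

$$\ell_n(\lambda)=\ell_n(\hat\mu(n))-\tfrac12(\lambda-\hat\mu(n))^\top J(n)(\lambda-\hat\mu(n)).\tag{20}$$

The supremum in (11) is thus $\ell_n(\hat\mu(n))-G_a(n,\hat\mu(n))$. Gaussian integration and the identity $\det(I+\Sigma J(n))=\prod_b(1+n_b)$ then give (12). $\square$

## A.4 PROOF OF THEOREM 2

For $|S|=k$, we have $\Sigma_S^{-1}=s^{-2}(I-p_k\mathbf 1\mathbf 1^\top)$. Also $\Sigma e_{ab}=s^2e_{ab}$, so $v_k=s^4e_{ab}^\top J_{\{\pi_1,\dots,\pi_k\}}e_{ab}$. It follows that $v_k/s^2$ equals $0$, $1-p_k$ or $2$, according to whether the first $k$ arms include neither, one or both of $a$ and $b$.

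Let $u_a=1/n_a$, with sorted values $u_{(1)}\le\dots\le u_{(K)}$. For $i<j$, define

$$f^q_{ij}=u_{(i)}+u_{(j)}+\sum_{k=i}^{j-1}q_k(u_{(k+1)}-u_{(k)}).$$

Suppose that arms $1$ and $a$ occupy positions $i<j$, in either order. Then (7) gives $V_{1a}(n)=s^2f^p_{ij}$. By (1), (6) and homogeneity, each of the three constants in the theorem is the minimum of $\sum_a1/u_a$ subject to $f^q_{ij}\le w_a$ for every $a\in\mathcal K'$. The respective weights are $q=p$, $q\equiv\rho$ and $q\equiv0$.

It remains to show that sorting a feasible $u$ preserves feasibility. Since $0\le q_k\le1$, the quantity $f^q_{ij}$ is nondecreasing in both indices. Fix $b\ge2$. One of the arms $1,\dots,b$ has position at least $b$. So for some $a\in\{2,\dots,b\}$, the pair $\{1,a\}$ occupies positions $i<j$ with $j\ge b$. Therefore

$$f^q_{1b}\le f^q_{ij}\le w_a\le w_b.$$

These inequalities are the constraints of (8) for the sorted vector, and sorting leaves the objective unchanged. $\square$

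## A.5 PROOFS OF COROLLARIES 1 AND 2

*Corollary 1, part 1.* The value $\mathcal P(q)$ is nondecreasing in $q$, and $0\le p_k\le\rho$. If $u$ is feasible for $q\equiv0$, then $u/(1+\rho)$ is feasible for $q\equiv\rho$. Now apply Theorem 2.

*Part 2.* Let $u$ solve (8) for $q\equiv\rho$. Its last constraint is tight, since otherwise $u_K$ could be increased. If $u_K=u_2$, the constraints for arms $2$ and $K$ would have the same left side, contradicting $w_2<w_K$. Hence $u_K>u_2$.

Replace the weights by $p$. All constraints still hold, and the last has slack at least $(\rho-p_2)(u_K-u_2)>0$. A small increase in $u_K$ now preserves feasibility and strictly lowers the objective.

*Part 3.* Let $H=\sum_{a\in\mathcal K'}1/w_a=\nu/w_2$. For $q\equiv\rho$, the constraints imply $(1+\rho)u_a\le w_a$, so $\mathcal T^*\ge(1+\rho)H$.

Let $k=\lfloor\nu^{1/3}\rfloor+1$. Since $1\le\nu\le K-1$, we have $2\le k\le K$. Set

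$$u_1=\dots=u_k=\frac{w_2}{k+1},\qquad u_a=\Big(\frac k{k+1}\Big)^2w_a\quad(a>k).$$

This vector is sorted, because $k^2\ge k+1$. Take $q=p$ in (8). For $a\le k$, the left side of the constraint is $2u_1\le w_a$. For $a>k$, the bound $p_k\le1/k$ shows that it is at most $u_1+(1+1/k)u_a\le w_a$. Thus

$$\frac{\mathcal C^*}H\le\Big(1+\frac1k\Big)^2+\frac{k(k+1)}\nu\le1+3\nu^{-1/3}+6\nu^{-1/3}.$$

*Corollary 2.* Enlarging $\mathcal M$ can only increase $\mathcal C^*$, so the ratio is at least $1$. Let $\omega$ be an optimal ratio for known $\Sigma$. It has positive entries and is optimal for every $h$. Write $J^\Gamma$ and $V^\Gamma$ for the quantities in (5) with covariance $\Gamma$. Then

$$D_\omega\big((h\mu,\Sigma),(\lambda,\Gamma)\big)=D_\omega\big((0,\Sigma),(0,\Gamma)\big)+\tfrac12(h\mu-\lambda)^\top J^\Gamma(\omega)(h\mu-\lambda).$$

The infimum over $\mathrm{Alt}(1)$ is $O(h^2)$, and the first term is at least $\omega_{\min}\mathrm{KL}((0,\Sigma),(0,\Gamma))$. We may therefore restrict $\Gamma$ to a neighborhood of $\Sigma$ that shrinks as $h\downarrow0$. The second term is at least $h^2\min_a\Delta_a^2/(2V_{1a}^\Gamma(\omega))$. By continuity in $\Gamma$, this is $1-o(1)$ times the value of $G$ for known $\Sigma$. $\square$

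## A.6 PROOF OF PROPOSITION 1

Take weights $(\rho,q)$ in (8), with $q\in\{p_2,\rho\}$. Apart from $u_2\le u_3$, the constraints are

$$u_1-u_2\le0,\qquad(1-\rho)u_1+(1+\rho)u_2\le w_2,\qquad(1-\rho)u_1+(\rho-q)u_2+(1+q)u_3\le w_3.$$

All three are tight at the feasible point

$$u_1=u_2=\frac{w_2}2,\qquad u_3=\frac{w_2}2+\frac{w_3-w_2}{1+q}.$$

Put $x=1/u_1$ and $y=1/u_3\le x$. The KKT equations hold with the respective multipliers

$$\rho x^2-\frac{1-\rho}2y^2,\qquad x^2-\frac{1-q}{2(1+q)}y^2,\qquad\frac{y^2}{1+q}.$$

These are nonnegative for $\rho\ge1/3$, so the point is the unique solution. Evaluating $2x+y$ gives (9).

If $\Delta_2=\Delta_3$, this solution is constant. By Appendix A.4, sorting the reciprocals of any optimal allocation gives this solution. So every optimal allocation is constant. $\square$

## A.7 PROOF OF THEOREM 3

**Step 1: Validity.** By (17), the process $\int e^{\ell_{N(t)}(\vartheta)-\ell_{N(t)}(\theta)}\,\Pi(d\vartheta)$ is a nonnegative martingale of mean one. If $a\ne1$, then $\theta\in\mathrm{Alt}(a)$, so this martingale is at least $e^{Z_a(N(t))}$. By Ville's inequality, it ever reaches $1/\delta$ with probability at most $\delta$. This argument applies to any sampling rule.

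**Step 2: A lower bound on the statistic.** We claim that, for some constant $c_1$,

$$Z_1(n)\ge\Big(1-\frac{c_1W_r}{n_{\min}}\Big)G(n,\theta)-c_1(\sqrt r+W_r)\tag{21}$$

whenever $\max_an_a\le r$ and $n_{\min}\ge\max\{1,c_1W_r\}$.

The set $\{\vartheta:\mathrm{KL}(\theta,\vartheta)\le1/r\}$ contains a ball of radius $1/(cr)$ around $\theta$. Its prior mass is therefore at least $r^{-c}/c$. On this set, $D_n(\theta,\vartheta)\le1$, and Lemma 3(a) gives $\ell_n(\vartheta)\ge\ell_n(\theta)-1-cW_r$. So the first term of (11) is at least $\ell_n(\theta)-c(\sqrt r+W_r)$.

For $\theta'\in\mathrm{Alt}(1)$, we have $1+\mathrm{KL}\le(1+1/\gamma)\mathrm{KL}\le cD_n/n_{\min}$. Lemma 3(a) then gives

$$\ell_n(\theta)-\ell_n(\theta')\ge(1-cW_r/n_{\min})\,D_n(\theta,\theta').$$

Taking the infimum over $\theta'$ proves (21).

**Step 3: The exceptional event.** Let $\zeta$ be the last $j$ with $W_j>j^{2/3}$, or $0$ if there is none. By (16), $\mathbb P(W_j>j^{2/3})\le c_qj^{-q/6}$ for every $q\ge2$. So $\zeta$ has finite moments of all orders. It does not depend on $\delta$.

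After a round $r>r_0$, all counts equal $r$. If also $r>\max\{\zeta,c\}$, then (21) gives

$$Z_1(r\mathbf 1)\ge(1-c_1r^{-1/3})\gamma r-2c_1r^{2/3}\ge\sqrt r\ge L.$$

Hence $\tau\le K(r_0+\zeta+c)$. This proves almost sure termination, and it proves (13) for $L$ in any bounded interval $[1,L_0]$.

Let $\mathcal E=\{\zeta<m_0\}$. On $\mathcal E^c$, we have $L\le\zeta^2$, and so $\tau\le c(1+\zeta^4)$. Therefore

$$\mathbb E[\tau\,\mathbb I(\mathcal E^c)]\le c.\tag{22}$$

**Step 4: The pilot.** From now on, work on $\mathcal E$, with $L$ above a sufficiently large deterministic constant. For every $j\ge m_0$,

$$\|\hat\theta_j-\theta\|\le cW_j/j\le cj^{-1/3}.$$

So $\hat\theta_j$ has best arm $1$ and $3B/4\le B(\hat\theta_j)\le2B$. The pilot length then satisfies

$$\frac L{4B}\le m\le\Big\lceil\frac{2L}{3B}\Big\rceil\le\frac LB\le T,\tag{23}$$

where the last inequality uses $1/\mathcal C^*\le B$.

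Put $U=\sqrt L+W_T$, so that $U\le cL^{2/3}$ and $\|\hat\theta_m-\theta\|\le cU/L$. Two applications of Lemma 3(b) give

$$\hat g:=G(\hat\omega,\theta)\ge1/\mathcal C^*-cU/L.$$

**Step 5: The stopping round.** Choose a constant $c_2$ with $c_1(\sqrt T+W_T)\le c_2U$, and set $c_3=2c_1B+c_2$. Let $r=\lceil(L+c_3U)/\hat g\rceil$. For large $L$,

$$c_3U\le L,\qquad r\le\mathcal C^*L+cU\le T\le r_0.$$

Lemma 2 gives $\hat g\le B\hat\omega_a$ for every $a$. Hence $r\hat\omega_a\ge L/B\ge m$, and the counts after round $r$ are exactly $n_a=\lceil r\hat\omega_a\rceil$. Monotonicity gives $G(n,\theta)\ge r\hat g\ge L+c_3U$. Applying (21) with $T$ in place of $r$,

$$Z_1(n)\ge(1-c_1BU/L)(L+c_3U)-c_2U\ge L.$$

Thus $\tau\le r+K\le\mathcal C^*L+cU$ on $\mathcal E$. Combining this with $\mathbb E[U]\le c\sqrt L$ and (22) proves (13). Almost surely, $\mathcal E$ holds for all sufficiently small $\delta$, and then $\tau\le\mathcal C^*L+cL^{2/3}$. $\square$

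## A.8 PROOF OF THEOREM 4

Let $n^*=\mathcal C^*\omega^*$. Lemma 2 gives $n_a^*\ge1/B$. Put $Q=(\tau-\mathcal C^*L)/\sqrt L$, and keep the event $\mathcal E$ of Appendix A.7. Limits are as $L\to\infty$ with $\epsilon$ fixed. Limits asserted on an event are uniform over its sample paths. The constants $c$ do not depend on $\epsilon$.

**Step 1: Regularity.** For a fixed ordering, (7) makes (6) a convex program in $u$. Its value is a finite convex function of the positive right-hand sides, so it is locally Lipschitz and directionally differentiable. Both properties survive smooth composition and finite minima, so $\mathcal C^*$ has them near $\mu$.

By (7), $V_{1a}(\omega)\ge\mathrm{Var}(Y_1-Y_a)$ in the interior of $\Omega$, while $G$ vanishes on the boundary. Hence $G(\omega,\cdot)$ is Lipschitz near $\mu$, uniformly in $\omega\in\Omega$.

Compactness, upper semicontinuity and the uniqueness of $\omega^*$ give, for any sequence $z_j\in\mathbb R_+^K$,

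$$\limsup|z_j|\le\mathcal C^*\ \text{ and }\ \liminf G(z_j,\mu)\ge1\quad\Longrightarrow\quad z_j\to n^*.\tag{24}$$

**Step 2: Oscillation of the estimator.** This step follows the idea of Anscombe (1952). Let $n^L=\lceil Ln^*\rceil$. Let $\mathcal W$ be the set of integer vectors with

$$n_a\in I_a:=[(1-2\epsilon)Ln_a^*,\,(1+2\epsilon)Ln_a^*]\quad\text{for all }a.$$

Write $\hat\mu(n)-\mu=J(n)^{-1}\psi(n)$, where $\psi(n)=\sum_lJ_{S_n(l)}(Y^{(l)}-\mu)$. For large $L$ and all $n\in\mathcal W$,

$$\|J(n)^{-1}\|\le c/L,\qquad\|J(n)^{-1}-J(n^L)^{-1}\|\le c\epsilon/L,\qquad\|\psi(n)\|\le cW_T.$$

In particular, on $\mathcal E$ we have $\|\hat\mu(n)-\mu\|\le cL^{-1/3}$ throughout $\mathcal W$.

Move from $n^L$ to $n$ one coordinate at a time. Changing coordinate $a$ alters $\psi$ by at most $K$ terms. Each term is a bounded matrix times a sum of $Y^{(l)}-\mu$ over a subinterval of $I_a$. Doob's inequality gives $\mathbb E\max_{n\in\mathcal W}\|\psi(n)-\psi(n^L)\|\le c\sqrt{\epsilon L+1}$. Therefore

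$$R_L:=\sqrt L\max_{n\in\mathcal W}\|\hat\mu(n)-\hat\mu(n^L)\|\quad\text{satisfies}\quad\limsup\mathbb E[R_L]\le c\sqrt\epsilon.\tag{25}$$

Since $J_S\Sigma J_S=J_S$, the vector $\xi_L=\sqrt L(\hat\mu(n^L)-\mu)$ has law $\mathcal N(0,J(n^L/L)^{-1})$. Define $X_L=\sqrt L(\mathcal C^*(\hat\mu(n^L))-\mathcal C^*)$ on $\mathcal E$, and $X_L=0$ elsewhere. By Step 1, $|X_L|\le c\|\xi_L\|$, and the difference quotients of $\mathcal C^*$ converge to $d$ uniformly on bounded sets. Thus $X_L$ is uniformly integrable and converges in law to $d(\xi)$.

**Step 3: Lower bound.** Apply Lemma 4 with $\mathcal A_n$ consisting of the point $\theta_n$ from Appendix A.2 and, if $n_{\min}\ge1$, the points

$$\lambda^{n,a}=\mu-\Delta_aJ(n)^{-1}e_{1a}/V_{1a}(n),\qquad a\in\mathcal K'.$$

Fix $M>0$, and work on $F^c\cap\mathcal E\cap\{Q\le M\}$ with $n=N(\tau)$. By (18) and (24), $n/L\to n^*$, so $n\in\mathcal W$ for large $L$. With $\hat\Delta_a=e_{1a}^\top\hat\mu(n)>0$, Equation (20) gives

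$$L-x_T<\ell_n(\mu)-\ell_n(\lambda^{n,a})=\frac{2\Delta_a\hat\Delta_a-\Delta_a^2}{2V_{1a}(n)}\le\frac{\hat\Delta_a^2}{2V_{1a}(n)}.$$

Hence $G(n,\hat\mu(n))\ge L-x_T$, and so $\tau\ge(L-x_T)\,\mathcal C^*(\hat\mu(n))$. On all of $F^c\cap\mathcal E$, we therefore have

$$Q\ge\min\{M,X_L\}-cR_L-o(1).$$

The complement has probability tending to zero. By (19), (16) and Cauchy–Schwarz, its contribution to $\mathbb E[Q]$ is at least $-o(1)$. Thus, uniformly over valid algorithms,

$$\liminf\mathbb E[Q]\ge\mathbb E[\min\{M,d(\xi)\}]-c\sqrt\epsilon.$$

Letting $M\to\infty$ and $\epsilon\to0$ gives the lower bound in (14).

**Step 4: Upper bound.** Steps 1–4 of Appendix A.7 also apply to JOLS$_\epsilon$. On $\mathcal E$, they and (24) show that the first plan has $\hat\omega\to\omega^*$ and $g_0\to1/\mathcal C^*$.

Let $n^0$ be the counts after the replanning pulls. Since $(1-\epsilon)n_a^*\ge7/(8B)$, inequality (23) gives $n^0/L\to(1-\epsilon)n^*$. Hence $n^0\in\mathcal W$ and $\hat\mu(n^0)\to\mu$. By (24), the new ratio $\hat\omega$ also tends to $\omega^*$.

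By Step 1, every $n\in\mathcal W$ satisfies

$$G(\hat\omega,\hat\mu(n))\ge g:=\frac1{\mathcal C^*(\hat\mu(n^L))}-\frac{cR_L}{\sqrt L}-\frac1L,$$

and $g\to1/\mathcal C^*$ on $\mathcal E$. Let $r=\lceil(L+K\log L)/g\rceil$ and $n=\lceil r\hat\omega\rceil$. Then $n/L\to n^*$. For large $L$, it follows that $r\le r_0$, $n\ge n^0$ and $n\in\mathcal W$. In particular, $n$ is the count vector after round $r$.

The two subtracted terms in (12) total at most $\frac K2\log L+c\le K\log L$. So $Z_1(n)\ge rg-K\log L\ge L$, and $\tau\le r+K$. This gives $Q\le X_L+cR_L+o(1)$ on $\mathcal E$. By (22) and (25),

$$\limsup\mathbb E[Q]\le\kappa+c\sqrt\epsilon.$$

Since $\epsilon$ is arbitrary, (14) follows.

**Step 5: Three arms.** Let $\Delta_2=\Delta_3=\Delta$. By Proposition 1, the optimal ratio is unique, $\mathcal C^*=12s^2/\Delta^2$, and $J(n^*)^{-1}=\Delta^2\Sigma/(4s^2)$. Put $\eta_a=\xi_1-\xi_a$. Differentiating (9) with respect to the smaller and the larger gap gives

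$$d(\xi)=-\frac{8s^2}{(1+2\rho)\Delta^3}\Big[(1+4\rho)\min(\eta_2,\eta_3)+(2+2\rho)\max(\eta_2,\eta_3)\Big].$$

The variable $\eta_2-\eta_3$ is centered Gaussian with variance $\Delta^2/2$. Hence

$$\mathbb E[\max(\eta_2,\eta_3)]=-\mathbb E[\min(\eta_2,\eta_3)]=\frac{\Delta}{2\sqrt\pi}.$$

Substitution gives (15). $\square$
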